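\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EP}{\mathcal{E}}
\newcommand{\Es}{\mathcal{E}^{\star}_{T}}
\newcommand{\Wa}{\mathcal{W}}
\newcommand{\Ga}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\mo}{\mu_{\mathrm{o}}}
\newcommand{\mf}{\mu_{\mathrm{f}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\title{The refined second law in a heat bath with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanical system coupled linearly to a harmonic heat bath obeys Langevin--Kramers equations with retarded friction. If friction is instantaneous, the entropy produced in steering the position between two assigned laws is bounded from below by a multiple of their squared Wasserstein distance. We ask what becomes of this ``refined second law'' when the bath has memory. We minimize the entropy production over control Hamiltonians, allowing internal degrees of freedom and prescribing only the position marginals, up to an arbitrarily small error.

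For every friction kernel made of an instantaneous and a locally integrable part, the minimum lies between a Schr\"odinger bridge cost and a Wasserstein cost. Both depend on the bath through one number, the \emph{capacity} of the control horizon, and their square roots differ by at most $\sqrt{2d}$ in dimension $d$. A non-trivial bound in terms of position marginals exists if and only if the capacity is finite. It is infinite for Ohmic baths with a sharp or an exponential frequency cut-off. For continuous kernels, the Schr\"odinger cost gives the exact limit of the minimum as the duration tends to zero. For the exponential (Drude) kernel we determine the minimum, for all durations and all end laws of finite variance, as the value of a convex transport problem.
\end{abstract}

\section{Introduction}

How much must be dissipated to change the state of a small system in a given time? The question descends from Landauer's analysis of erasure \cite{Lan} and from the theory of Brownian computers \cite{Ben}. For Langevin--Smoluchowski dynamics with friction $\gamma$ at inverse temperature $\beta$, the answer is known \cite{AMM,AGMMM}. The least entropy produced between the laws $\mo$ and $\mf$ in a time $T$ is
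\begin{equation}\label{markov}
\frac{\beta\gamma}{T}\,\Wa(\mo,\mf)^2,
\end{equation}
where $\Wa$ is the quadratic Wasserstein distance. Muratore-Ginanneschi \cite{MG} carried the question to phase space, with an arbitrary Hamiltonian as the control. The entropy production is then not coercive, and one may suspect that the unpenalized directions make every transition free. He showed that they do not: (\ref{markov}), evaluated on the position marginals, remains a lower bound.

These results presuppose instantaneous friction. Eliminating a mechanical bath produces instead a retarded friction \cite{Zwa}, and so do viscoelastic solvents. Memory aggravates the lack of coercivity, because with a bounded kernel even an instantaneous displacement releases only a finite heat. Optimal protocols with memory have been found for the translation of a harmonic trap \cite{Loos,Luo}, a problem which involves the mean position alone. For general states, Markovian embeddings have been used to study the entropy production \cite{DK,FVS} and to derive trade-off relations for it \cite{FVS}. To our knowledge, the minimal entropy production between general laws has not been determined for any bath with memory, nor is it known for which baths it is positive. We address both questions.

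The paper is organized as follows. Section~\ref{sec:dyn} defines the dynamics for kernels with an instantaneous and a locally integrable part. As in \cite{MG}, the control is a general Hamiltonian. We also allow internal degrees of freedom which do not touch the bath. Section~\ref{sec:tf} introduces the object of study, the least entropy production $\Es(\mo,\mf)$ compatible, up to an arbitrarily small error, with assigned \emph{position} marginals of finite variance.

In section~\ref{sec:bound} we exhibit a quantity which is conserved whatever the Hamiltonian. It yields our first result, theorem~\ref{thm:general}:
\[
\B_{c(T)/\beta}(\mo,\mf)\;\le\;\Es(\mo,\mf)\;\le\;\frac{\beta\,\Wa(\mo,\mf)^2}{2\,c(T)} .
\]
Here $c(T)$ is the capacity of $[0,T]$ with respect to the kernel and $\B$ is a Schr\"odinger bridge cost. The two sides agree for translations, and to leading order at low temperature. It follows that \emph{a refined second law for position marginals exists exactly when the capacity is finite}.

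In section~\ref{sec:sing} we construct singular control strategies in which the system measures the bath and later undoes the measurement. They give our second result, theorem~\ref{thm:quench}: \emph{for continuous kernels the lower bound is exact in the limit $T\downarrow0$}. Section~\ref{sec:drude} contains the third, theorem~\ref{thm:drude}: \emph{for the Drude kernel, $\Es$ is at every $T$ the value of a convex transport problem}. We solve this problem for centred one-dimensional Gaussian laws. In section~\ref{sec:asym} we recover (\ref{markov}) in the Markovian limit. We also show, under a positivity condition on the optimal schedule, that ordinary potentials reach the upper bound at low temperature. Two constructions are deferred to the appendices.

\section{Dynamics and admissible controls}\label{sec:dyn}

The phase space is $\R^{2n}$, with $n\ge d$ and canonical co-symplectic matrix $\mathsf J$. We write $q\in\R^d$ for the first $d$ position coordinates of $x\in\R^{2n}$, $p$ for their conjugate momenta, and $\iota:\R^d\to\R^{2n}$ for the injection along $p$. We call the other coordinates \emph{internal}. The dynamics is
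\begin{equation}\label{gle}
\dot x_t=\mathsf J\,\partial_xH(x_t,t)-\iota F_t,\qquad
F_t=\xi_t+\int_0^t\Gamma(t-s)\,\dot q_s\,\dd s .
\end{equation}
By a \emph{kernel} we mean an even, positive semi-definite distribution $\Gamma=2\gamma_0\delta+\Gamma_1$ with $\gamma_0\ge0$ and $\Gamma_1$ locally integrable. The $d$ components of $\xi$ are independent centred stationary Gaussian noises with covariance $\Gamma/\beta$. They are independent of $x_0$, which means that the bath starts in equilibrium around the initial position \cite{Zwa}. The model of \cite{MG} has $\Gamma_1=0$ and $n=d$.

Multiplying momenta and energies by $\beta$ replaces $(\beta,\Gamma)$ by $(1,\beta\Gamma)$. \emph{We set $\beta=1$ until section~\ref{sec:low}.} For a scalar test function $\nu$, each component of $\xi(\nu)=\int\nu_t\,\xi_t\,\dd t$ has variance
\[
\|\nu\|_\Gamma^2=\iint\Gamma(t-s)\,\nu_t\nu_s\,\dd t\,\dd s=\int|\hat\nu(\omega)|^2\,\Sigma(\dd\omega),
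\]
where $\hat\nu(\omega)=\int e^{i\omega t}\nu_t\,\dd t$ and $\Sigma$ is the spectral measure of the bath.

The process $\Xi_t=\int_0^t\xi_s\,\dd s$ has continuous paths by Kolmogorov's criterion. With $M(t)=\gamma_0+\int_0^t\Gamma_1$, the precise meaning of (\ref{gle}) is
\begin{equation}\label{volterra}
x_t=x_0+\int_0^t\mathsf J\,\partial_xH(x_s,s)\,\dd s-\iota\Big[\Xi_t+\int_0^tM(t-s)\,\partial_pH(x_s,s)\,\dd s\Big].
\end{equation}
An \emph{admissible protocol} on $[0,T]$ consists of an integer $n\ge d$, an initial density $\mathtt m_0$ with finite second moment and finite entropy, and a Hamiltonian $H\in C^{2,1}(\R^{2n}\times[0,T])$ with
\begin{equation}\label{growth}
|H|+|\partial_tH|+|\partial_xH|^2\le C(1+|x|^2).
\end{equation}
By Gronwall's lemma, (\ref{volterra}) then has a unique solution, and
\begin{equation}\label{apriori}
\sup_{t\le T}|x_t|\le C'\big(1+|x_0|+\sup_{t\le T}|\Xi_t|\big).
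\end{equation}

\section{Thermodynamic functionals and their probabilistic meaning}\label{sec:tf}

We write $S$ for the Shannon entropy of a random vector or of its law, with $S=-\infty$ if there is no density. It is subadditive, and maximal for Gaussians at fixed second moment. It is also \emph{upper semicontinuous} along sequences which converge in law with $\ln(1+|x|)$ uniformly integrable. To see this, write $S(x)=-\KL(\law x\,\|\,h)-\E\ln h(x)$ for a density $h$ proportional to a power of $1+|x|$, and use the lower semicontinuity of the Kullback--Leibler divergence $\KL$.

The released heat \cite{Sek} and the entropy production are
\begin{equation}\label{ep}
Q=H(x_0,0)-H(x_T,T)+\int_0^T\partial_tH(x_t,t)\,\dd t,\qquad
\EP=\E Q+S(x_T)-S(x_0).
\end{equation}
For continuous kernels, $Q=\int_0^T F_t\cdot\dot q_t\,\dd t$. Throughout, $\mo$ and $\mf$ are laws on $\R^d$ with finite second moment. We define
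\begin{equation}\label{star}
\Es(\mo,\mf)=\lim_{\varepsilon\downarrow0}\;\inf\big\{\EP:\ \Wa(\law q_0,\mo)+\Wa(\law q_T,\mf)\le\varepsilon\big\},
\end{equation}
the infimum being over admissible protocols. This is the largest $\Wa$-lower semicontinuous function of the two position marginals which bounds $\EP$ from below. In that sense it is the best refined second law that the bath admits.

Every Gaussian observable of the bath has an ``outgoing'' value, shifted by the motion of the system. The entropy production bounds how far these values are from equilibrium. For finite baths this is the Liouville argument of \cite{Jar,ELV}. We need the following version.

\begin{proposition}\label{prop:KL}
Let $g=(g_k)$ be a finite or countable family of centred variables, jointly Gaussian with the noise, with $(g,\xi)$ independent of $x_0$. Suppose that $\E[g_k\Xi_t]=\int_0^t\Phi_k$ with $\Phi_k\in L^1([0,T],\R^d)$, and put
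\[
\hat g_k=g_k+\int_0^T\Phi_k(t)\cdot\dot q_t\,\dd t .
\]
For every admissible protocol, $S(x_T)$ is finite and
\begin{equation}\label{KL}
\EP\ge\KL\big(\law(x_T,\hat g)\,\big\|\,\law(x_T)\otimes\law(g)\big).
\end{equation}
\end{proposition}

\begin{proof}
The divergence is the supremum of those of its finite-dimensional projections, so we may take $g$ finite.

\textbf{First step.} Divide $[0,T]$ into $N$ equal cells. Let $\xi^N_t$, $\Phi^N(t)$ and $\Gamma^N(t,s)$ be the averages over cells and over products of cells. We can write $\xi^N_t=\mathsf e_t^{\top}\zeta_0$ and $g=\mathsf B\zeta_0$ for a finite-dimensional standard Gaussian vector $\zeta_0$. Then $\mathsf e_t^\top\mathsf e_s=\Gamma^N(t,s)\mathsf 1_d$ and $\mathsf B\mathsf e_t=\Phi^N(t)$. Consider
\[
\dot x^N=\mathsf J\,\partial_xH-\iota\,\mathsf e_t^\top\zeta,\qquad \dot\zeta=\mathsf e_t\,\partial_pH .
\]
This vector field has no divergence, and the heat (\ref{ep}) along $x^N$ is $Q^N=(|\zeta_T|^2-|\zeta_0|^2)/2$. Changing variables from $(x_0,\zeta_0)$ to $(x^N_T,\zeta_T)$ gives, for $G\ge0$,
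\begin{equation}\label{fluct}
\E\Big[\frac{e^{-Q^N}}{\mathtt m_0(x_0)}\,G(x_T^N,\mathsf B\zeta_T)\Big]\le\int\E\,G(x,g)\,\dd x .
\end{equation}

\textbf{Second step.} The path $x^N$ solves (\ref{volterra}) with $\Xi$ replaced by its piecewise linear interpolation and $M(t-s)$ by $M^N(t,s)=\int_s^t\Gamma^N(r,s)\,\dd r$. The $M^N$ are uniformly bounded. For continuous $u$,
\[
\int_0^t[M^N(t,s)-M(t-s)]\,u_s\,\dd s\to0\quad\text{uniformly in }t.
\]
Indeed, the averages of $\Gamma_1$ converge in $L^1([0,T]^2)$, while $2\gamma_0\delta$ contributes to $M^N$ a saw-tooth in $s$ with mean $\gamma_0$ on each complete cell. Take $u=\dot q$. Gronwall's lemma gives $x^N\to x$ uniformly, almost surely. Hence $Q^N\to Q$ and $\mathsf B\zeta_T\to\hat g$.

By Fatou's lemma, (\ref{fluct}) holds for $(Q,x_T,\hat g)$ and continuous $G\ge0$. Being an inequality between Radon measures, it extends to Borel $G\ge 0$. In particular $x_T$ has a density $\mathtt m_T$, and $S(x_T)<\infty$ by (\ref{apriori}). Choose $G=\mathtt m_Te^{\Psi}$ with $\Psi$ bounded. Jensen's inequality gives $S(x_T)>-\infty$ and
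\[
\EP\ge\E\Psi(x_T,\hat g)-\ln\int\mathtt m_T(x)\,\E e^{\Psi(x,g)}\,\dd x .
\]
The supremum over $\Psi$ is (\ref{KL}), by the Donsker--Varadhan formula.
\end{proof}

\section{A general bound from a conservation law}\label{sec:bound}

We define the \emph{capacity} $c(T)\in(0,\infty]$ by
\begin{equation}\label{cap}
\frac1{c(T)}=\inf\Big\{\|\nu\|_\Gamma^2:\ \nu\in C_c^\infty(0,T),\ \int\nu=1\Big\}.
\end{equation}
It is non-decreasing in $T$. The variational problem (\ref{cap}) is classical. It governs the estimation of a constant in coloured noise \cite{Gre} and trading with transient price impact \cite{GSS}. Its Euler--Lagrange equation is the one found for a dragged trap in \cite{Loos}.

Let $\Ga_c$ denote the centred Gaussian law of covariance $c\,\mathsf 1_d$, and also its density. For a law $\pi$ of a pair $(q,y)\in\R^d\times\R^d$ with marginals $\pi_q$ and $\pi_y$, put
\begin{align}
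\D_c(\pi)&=\KL\big(\pi\,\big\|\,\pi_q(\dd q)\,\Ga_c(y-q)\,\dd y\big),\label{D}\\
\B_c(\mo,\mf)&=\min\big\{\D_c(\pi):\ \pi_q=\mf,\ \pi_y=\mo*\Ga_c\big\},\qquad\B_\infty=0 .\label{B}
\end{align}
This is a static Schr\"odinger problem \cite{Leo}. By tightness and the joint lower semicontinuity of $\KL$, the minimum exists and is lower semicontinuous in $(c,\mo,\mf)$ for $0<c<\infty$.

Write $\E_\pi|y-q|^2=d\,c\,s^2$. Then $\D_c(\pi)\ge\KL(\law(y-q)\,\|\,\Ga_c)\ge\frac d2(s^2-1-2\ln s)\ge\frac d2(s-1)^2$. Therefore
\begin{equation}\label{tal}
\big(\E_\pi|y-q|^2\big)^{1/2}\le\sqrt{dc}+\sqrt{2c\,\D_c(\pi)} .
\end{equation}

\begin{theorem}\label{thm:general}
For every kernel and every $T>0$, with $c=c(T)$,
\begin{equation}\label{main}
\B_c(\mo,\mf)\le\Es(\mo,\mf)\le\frac{\Wa(\mo,\mf)^2}{2c} .
\end{equation}
If $c=\infty$, then $\Es$ vanishes identically. If $c<\infty$, then
\begin{enumerate}
\item[(i)] $\B_c(\mo,\mf)>0$ whenever $\mo\ne\mf$;
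\item[(ii)] $\B_c(\mo,\mf)\ge|\int q\,\dd\mf-\int q\,\dd\mo|^2/(2c)$, so the three members of (\ref{main}) coincide if $\mf$ is a translate of $\mo$;
\item[(iii)] $\sqrt{\B_c(\mo,\mf)}\ge\Wa(\mo,\mf)/\sqrt{2c}-\sqrt{2d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{First step: lower bound.} Let $c<\infty$. On the Gaussian space spanned by one component of the noise in $(0,T)$, the functional $\xi(\nu)\mapsto\int\nu$ has norm $\sqrt c$. Apply the Riesz theorem to each component. We obtain a vector $Z$ of law $\Ga_c$, independent of $x_0$, with $\E[Z\,\Xi_t^\top]=t\,\mathsf 1_d$ on $[0,T]$. Its outgoing value is $\hat Z=Z+q_T-q_0$. Thus, whatever the Hamiltonian,
\begin{equation}\label{cons}
y:=q_T-\hat Z=q_0-Z .
\end{equation}
The right-hand side has law $\law(q_0)*\Ga_c$. Projecting (\ref{KL}) on $(q_T,\hat Z)$ gives
\[
\EP\ge\D_c(\law(q_T,y))\ge\B_c(\law q_0,\law q_T).
\]
The lower bound follows by lower semicontinuity.

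\textbf{Second step: upper bound.} Take $n=2d$, with internal positions $a\in\R^d$ and conjugate momenta $b$. Let $(q_0,q_0+a)$ be an optimal coupling of $\mo$ and $\mf$. Add small independent Gaussians to $q_0$ and $a$, so that $(q_0,a)$ has finite entropy. Let $(p_0,b_0)$ be independent of $(q_0,a)$ and Gaussian with covariance $R^2\mathsf 1_{2d}$. For $\nu$ as in (\ref{cap}), set
\[
H=\nu_t\,a\cdot p .
\]
Then $a$ is constant and $\dot q=\nu a$. Hence $q_T=q_0+a$ and $\E Q=\frac12\|\nu\|_\Gamma^2\,\E|a|^2$. Moreover,
\[
(q_T-a,\;a,\;p_T,\;b_T+p_T)=(q_0,\;a,\;p_0+X,\;b_0+X'),
\]
where $X$ and $X'$ are square integrable functions of $a$ and of the noise. The left-hand side is a unimodular linear image of $x_T$. Subadditivity and the Gaussian bound give $S(x_T)-S(x_0)\le d\ln(1+C/R^2)$. Let $R\to\infty$, remove the small Gaussians, and minimize over $\nu$.

\textbf{Third step.} Let $\pi$ be optimal in (\ref{B}). Projecting on $y$ gives $\B_c\ge\KL(\mo*\Ga_c\,\|\,\mf*\Ga_c)$. This proves (i), as Gaussian convolution is injective. Projecting on $y-q$ gives $\B_c\ge|\E_\pi(y-q)|^2/(2c)$, which is (ii). Finally, $\Wa(\mo,\mf)\le\sqrt{dc}+(\E_\pi|y-q|^2)^{1/2}$, and (\ref{tal}) gives (iii).
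\end{proof}

As an example, consider the erasure of a bit stored in two identical wells separated by a vector $\ell$, so that $\mo=\frac12[\mf+\mf(\cdot-\ell)]$. The means differ by $\ell/2$, and $\Wa^2\le|\ell|^2/2$. The least entropy production is thus fixed within a factor of two, for every kernel and duration:
\begin{equation}\label{erasure}
\frac{|\ell|^2}{8\,c(T)}\le\Es(\mo,\mf)\le\frac{|\ell|^2}{4\,c(T)} .
\end{equation}

\subsection{Which baths have finite capacity}

The following criteria belong to Krein's prediction theory \cite{DM}. We include their short proofs.

\begin{proposition}\label{prop:krein}
Let $\Sigma'$ be the density of the absolutely continuous part of $\Sigma$.
\begin{enumerate}
\item[(a)] If $\int\ln^-\Sigma'(\omega)\,(1+\omega^2)^{-1}\dd\omega<\infty$, then $c(T)<\infty$ for every $T$.
\item[(b)] If $\int e^{a|\omega|}\,\Sigma(\dd\omega)<\infty$ for some $a>0$, and $\Sigma(\{0\})=0$, then $c(T)=\infty$ for every $T$.
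\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $\nu$ as in (\ref{cap}), $\hat\nu$ is entire, of exponential type at most $T$, and bounded on $\R$. Let $P_z$ be the Poisson integral at $z\notin\R$. Then $\ln|\hat\nu(z)|\le T|\mathrm{Im}\,z|+P_z[\ln|\hat\nu|]$, and Jensen's inequality gives
\[
2\ln|\hat\nu(z)|\le2T|\mathrm{Im}\,z|+\ln\frac{\|\nu\|_\Gamma^2}{\pi|\mathrm{Im}\,z|}+P_z[\ln^-\Sigma'] .
\]
Average over the unit disc. By subharmonicity, the left-hand side averages to at least $2\ln|\hat\nu(0)|=0$. The Poisson kernel averages to at most $C/(1+\omega^2)$. Hence $\ln\|\nu\|_\Gamma$ is bounded from below.

(b) If $c(T)<\infty$, there is $h\in L^2(\Sigma)$ with $\int\hat\nu h\,\dd\Sigma=\int\nu$ for all $\nu\in C_c^\infty(0,T)$. The Fourier transform of $h\Sigma$ is real analytic and equals one on $(0,T)$. So $h\Sigma=\delta_0$, a contradiction.
\end{proof}

We list the standard examples.
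\begin{enumerate}
\item For $\Gamma=2\gamma\delta$ we have $c(T)=T/(2\gamma)$, and the upper bound is (\ref{markov}).
\item For the Drude kernel,
\begin{equation}\label{drude}
\Gamma_{\gamma,\theta}(t)=\frac\gamma\theta\,e^{-|t|/\theta},\qquad c(T)=\frac{T+2\theta}{2\gamma} .
\end{equation}
Indeed, the unit mass $(\theta\delta_0+\theta\delta_T+\dd t)/(T+2\theta)$ has constant potential $2\gamma/(T+2\theta)$ on $[0,T]$, so it minimizes the energy.
\item For $\Gamma=|t|^{-\alpha}$ with $0<\alpha<1$, criterion (a) and scaling give $c(T)=c(1)T^\alpha<\infty$. The erasure cost (\ref{erasure}) decays as $T^{-\alpha}$.
\item An Ohmic spectrum with a sharp or an exponential cut-off falls under (b), so $\Es\equiv0$.
\end{enumerate}

The last conclusion relies on the absence of any bound on the length of the paths. Take $\Sigma=(\gamma/\pi)\mathbf 1_{[-\Omega,\Omega]}\,\dd\omega$. Let $\chi$ be an even Schwartz function with $\hat\chi(0)=1$, $0\le\hat\chi\le1$ and $\hat\chi$ supported in $[-1,1]$. Put $\Phi=\mathbf 1_{[-a,T+a]}*\Omega\chi(\Omega\,\cdot)$. The components of $g=\xi(\Phi)/(2\gamma)$ have variance at most $c'=(T+2a)/(2\gamma)$, and $\hat g=g+\int_0^T\Phi\,\dot q\,\dd t$. By (\ref{KL}) and (\ref{tal}), every admissible protocol satisfies, for each $j$,
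\[
\Wa(\law q_0,\law q_T)\le\sqrt{2c'\EP}+2\sqrt{dc'}+\frac{C_j}{(\Omega a)^{j}}\,\Big\|\int_0^T|\dot q_t|\,\dd t\Big\|_{L^2}.
\]
At large cut-off, a macroscopic violation of (\ref{markov}) therefore requires extremely long paths.

\section{Singular control strategies}\label{sec:sing}

In this section $\Gamma$ is continuous, and we put $\sigma=c(0+)\ge1/\Gamma(0)$. Until theorem~\ref{thm:quench} we assume $\sigma<\infty$.

\subsection{Reversible feedback}

Choose $\nu_\eta\in C_c^\infty(0,\eta)$ of unit integral with $\|\nu_\eta\|_\Gamma^2\to1/\sigma$ as $\eta\downarrow0$. For $\eta'<\eta$, the parallelogram law gives
\[
\|\nu_\eta-\nu_{\eta'}\|_\Gamma^2\le2\|\nu_\eta\|_\Gamma^2+2\|\nu_{\eta'}\|_\Gamma^2-4/c(\eta)\to0 .
\]
Hence $\xi^*_t=\lim_\eta\xi(\nu_\eta(\cdot-t))$ exists in $L^2$, uniformly in $t$. It is a stationary, mean-square continuous Gaussian process, and its covariance $\Gamma^*$ satisfies $\Gamma^*(0)=1/\sigma$. If $\sigma=1/\Gamma(0)$, as for the Drude kernel, we may take $\nu_\eta\ge0$, and then $\xi^*=\xi$.

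Call a conditional probability density $\kappa(q|y)$ \emph{regular} if it is continuous and, for some $C$,
\[
e^{-C(1+|q-y|^2)}\le\kappa(q|y)\le Ce^{-|q-y|/C} .
\]
Fix times $0\le t_0<\dots<t_N\le T$ and regular $\kappa_0,\dots,\kappa_N$. Let $q_{-1}$ be independent of the noise, with finite entropy and all moments finite. Define recursively
\begin{equation}\label{chain}
y_i=q_{i-1}-\sigma\Big[\xi^*_{t_i}+\sum_{0\le j<i}\Gamma^*(t_i-t_j)(q_j-q_{j-1})\Big],\qquad q_i\sim\kappa_i(\cdot\,|\,y_i),
\end{equation}
each $q_i$ being drawn with fresh randomness. Thus $y_i$ is the conserved quantity (\ref{cons}) of a very short horizon at $t_i$, and the position is redrawn according to its value.

A Hamiltonian system can imitate this chain. It reads $y_i$, moves, compresses the old position given $y_i$, and erases its reading by measuring again. The idea of undoing a measurement is Bennett's \cite{Ben}; see \cite{HP} for reversible feedback. We prove the following in appendix~\ref{ap:feedback}.

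\begin{proposition}\label{prop:feedback}
For any regular $\tilde\kappa_0,\dots,\tilde\kappa_N$,
\begin{multline}\label{feedback}
\Es(\law q_{-1},\law q_N)\le S(q_N)-S(q_{-1})\\
+\sum_{i=0}^N\E\Big[\ln\frac{\kappa_i(q_i|y_i)}{\Ga_\sigma(y_i-q_i)}-\ln\frac{\tilde\kappa_i(q_{i-1}|y_i)}{\Ga_\sigma(y_i-q_{i-1})}\Big].
\end{multline}
\end{proposition}

We obtain regular densities by smoothing. Call a family of laws \emph{light-tailed} if each exponential moment is bounded over the family. Let $A$ and $B$ be independent vectors in $\R^d$ with density proportional to $\exp(-\sqrt{1+|a|^2})$, and let $\varphi$ be the density of $\varepsilon A$. For $(q,y)\sim f$, let $f^\varepsilon$ be the law of $(q+\varepsilon A+\varepsilon B,\,y+\varepsilon A)$. For $q\sim\mu$, let $\mu^\varepsilon$ be the law of $q+\varepsilon A$.

\begin{lemma}\label{lem:smooth}
Fix $\varepsilon>0$, and let $f$ and $\mu$ range over light-tailed families. Up to uniform constants, $f^\varepsilon\asymp\varphi(y)\varphi(q-y)$, $f^\varepsilon_y\asymp\varphi(y)$ and $\mu^\varepsilon\asymp\varphi(q)$. The logarithms of these densities have uniformly bounded derivatives of each positive order. The conditional densities
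\begin{equation}\label{kernels}
\frac{f^\varepsilon(q,y)}{f^\varepsilon_y(y)}\qquad\text{and}\qquad\frac{\mu^\varepsilon(q)\,\Ga_\sigma(y-q)}{(\mu^\varepsilon*\Ga_\sigma)(y)}
\end{equation}
are regular. Finally, $\D_\sigma(f^\varepsilon)\le\D_\sigma(f)+\varepsilon^2\E|B|^2/(2\sigma)$.
\end{lemma}

\begin{proof}
We have $|\partial^j\varphi|\le C_j\varphi$ and $|\ln\varphi(a-b)-\ln\varphi(a)|\le|b|/\varepsilon$. Inserting these bounds in the convolutions gives all claims but the last. The functional $\D_\sigma$ is convex and invariant under a common shift of $q$ and $y$. Shifting $q$ alone by $b$ adds $[b\cdot\E(q-y)+|b|^2/2]/\sigma$ to it. Average over $b=\varepsilon B$, which is centred.
\end{proof}

\subsection{The cost of a quench}

\begin{theorem}\label{thm:quench}
For every continuous kernel, $\Es\le\B_{c(0+)}$ for all $T>0$, and
\[
\lim_{T\downarrow0}\Es(\mo,\mf)=\B_{c(0+)}(\mo,\mf)<\infty .
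\]
\end{theorem}

\begin{proof}
If $c(0+)=\infty$, all terms vanish. Let $\sigma=c(0+)<\infty$. Theorem~\ref{thm:general} and lower semicontinuity give $\B_\sigma\le\liminf_{T\downarrow0}\Es\le\Wa^2/(2\sigma)$. It remains to prove $\Es\le\B_\sigma$. Let $\pi$ be optimal in (\ref{B}).

\textbf{First step.} Suppose that $\mo$ and $\pi$ are light-tailed. The $y$-marginal of $\pi^\varepsilon$ is $\rho=\mo^\varepsilon*\Ga_\sigma$. Use (\ref{feedback}) with $N=0$ and $q_{-1}\sim\mo^\varepsilon$. Let $\kappa_0$ and $\tilde\kappa_0$ be the two densities (\ref{kernels}) for $f=\pi$ and $\mu=\mo$. Then $(q_0,y_0)\sim\pi^\varepsilon$, and
\begin{equation}\label{ends}
\begin{aligned}
S(q_{-1})+\E\ln\frac{\tilde\kappa_0(q_{-1}|y_0)}{\Ga_\sigma(y_0-q_{-1})}&=S(\rho),\\
S(q_0)+\E\ln\frac{\kappa_0(q_0|y_0)}{\Ga_\sigma(y_0-q_0)}&=S(\rho)+\D_\sigma(\pi^\varepsilon).
\end{aligned}
\end{equation}
So $\Es(\mo^\varepsilon,\pi_q^\varepsilon)\le\D_\sigma(\pi^\varepsilon)$. Letting $\varepsilon\downarrow0$ gives $\Es(\mo,\pi_q)\le\D_\sigma(\pi)$. The optimality of $\pi$ was not used.

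\textbf{Second step.} In general, realize $(q,y)\sim\pi$ with $y=q'-Z$, where $q'\sim\mo$ and $Z\sim\Ga_\sigma$ are independent. In terms of conditional entropy,
\[
\D_\sigma(\pi)=\frac{\E|y-q|^2}{2\sigma}+\frac d2\ln(2\pi\sigma)-S(y|q).
\]
Let $P_R$ be the probability of $\{|q'|\le R\}$, $h_R$ the entropy of its indicator, and $\pi_R$ the law of $(q,y)$ given this event. Knowing the indicator lowers $S(y|q)$ by at most $h_R$. Since $\D_\sigma\ge0$, it follows that $P_R\,\D_\sigma(\pi_R)\le\D_\sigma(\pi)+h_R$. Next replace $q$ by $q\mathbf 1_{|q|\le R}$. This cannot lower $S(y|q)$, and it changes $\E|y-q|^2$ by $o(1)$. The first step applies to the resulting law, with $\mo$ conditioned on the ball. Let $R\to\infty$.
\end{proof}

\section{An exactly solvable bath}\label{sec:drude}

Consider the Drude kernel (\ref{drude}), for which $\sigma=\theta/\gamma$. The variable $y=q-\sigma F$ obeys
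\begin{equation}\label{y}
\dd y_t=\frac{q_t-y_t}{\theta}\,\dd t+\sqrt{2/\gamma}\;\dd W_t
\end{equation}
with $W$ a Wiener process. It is an over-damped bead tied to the system by a spring. Proposition~\ref{prop:feedback} suggests that the conditional law of $q$ given $y$ can be reset reversibly at every instant, so that only the law of $y$ is constrained by the dynamics.

Accordingly, a \emph{plan} consists of a law $\mu$ of $q$, a weakly continuous family $(f_t)_{0\le t\le T}$ of laws of $(q,y)$, and a terminal law $\pi$ of $(q,y)$, all light-tailed. The $y$-marginals $\rho_t$ of $f_t$ must satisfy
\begin{equation}\label{plan}
\partial_t\rho_t+\partial_y\cdot\int j_t\,\dd q=0,\qquad\rho_0=\mu*\Ga_\sigma,\qquad\rho_T=\pi_y,
\end{equation}
in the sense of distributions, where
\[
j_t=\frac{q-y}{\theta}\,f_t-\frac1\gamma\,\partial_yf_t .
\]
If $j_t=v_tf_t$ with $v\in L^2(f_t\,\dd t)$, the \emph{action} of the plan is
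\begin{equation}\label{action}
\mathcal A=\gamma\int_0^T\!\!\int|v_t|^2\,\dd f_t\,\dd t+\D_\sigma(\pi).
\end{equation}
Otherwise $\mathcal A=\infty$. The constraints are linear and the action is convex. With the same tolerance as in (\ref{star}), put
\[
\mathcal A_T^\star(\mo,\mf)=\lim_{\varepsilon\downarrow0}\;\inf\big\{\mathcal A:\ \Wa(\mu,\mo)+\Wa(\pi_q,\mf)\le\varepsilon\big\}.
\]

\begin{theorem}\label{thm:drude}
If $\Gamma=\Gamma_{\gamma,\theta}$, then $\Es=\mathcal A^\star_T$ for every $T>0$. For any kernel $\Gamma$ such that $\Gamma-\Gamma_{\gamma,\theta}$ is positive semi-definite, $\Es\ge\mathcal A_T^\star$.
\end{theorem}

The inequality compares $\EP$ with the entropy production of a Markovian embedding, in the spirit of \cite{FVS}. The main point of the theorem is the equality.

\begin{proof}
We choose units of time and length such that $\gamma=\theta=\sigma=1$.

\textbf{First step: a protocol yields a plan.} Write the noise as $\xi^{\mathrm D}+\xi'$, with independent terms of covariances $\Gamma_{1,1}$ and $\Gamma-\Gamma_{1,1}$. Given an admissible protocol, multiply $H$ by a smooth cut-off $\chi(x/R)$ and condition $x_0$ on $|x_0|\le R$. The bounds (\ref{growth}) and (\ref{apriori}) are uniform in $R$. As $R\to\infty$, the end marginals, $\E Q$ and $S(x_0)$ converge, while $S(x_T)$ is upper semicontinuous. So we may assume that $q$ and $\dot q$ are bounded. Put
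\[
y_t=q_t-F^{\mathrm D}_t,\qquad F^{\mathrm D}_t=\xi^{\mathrm D}_t+\int_0^te^{-(t-s)}\dot q_s\,\dd s .
\]
Then $y$ obeys (\ref{y}). By It\^o's formula, $\mu=\law q_0$, $f_t=\law(q_t,y_t)$ and $\pi=f_T$ form a plan.

\textbf{Second step: its action is at most $\EP$.} Apply proposition~\ref{prop:KL} to the values of $\xi^{\mathrm D}$ and of $\Xi'=\int\xi'$ at a dense set of times. It bounds the divergence of $(x_T,\hat\xi^{\mathrm D},\hat\Xi')$ from a reference law, under which these three objects are independent and $\hat\xi^{\mathrm D}$ is a stationary Ornstein--Uhlenbeck process. With $\hat\Xi=\int\hat\xi^{\mathrm D}+\hat\Xi'$, the dynamics can be read backwards:
\begin{align*}
x_t&=x_T-\int_t^T\mathsf J\,\partial_xH\,\dd s+\iota\Big[\hat\Xi_T-\hat\Xi_t-\int_t^TM(s-t)\,\partial_pH\,\dd s\Big],\\
F_t^{\mathrm D}&=\hat\xi^{\mathrm D}_t-\int_t^Te^{-(s-t)}\dot q_s\,\dd s .
\end{align*}
Thus $(q_t,y_t)$ is a function of $x_T$, of $\hat\Xi'$, and of $\hat\xi^{\mathrm D}$ restricted to $[t,T]$.

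Let $t_i=i\delta$ with $\delta=T/N$, and $G_i=\hat\xi^{\mathrm D}_{t_{i-1}}-e^{-\delta}\hat\xi^{\mathrm D}_{t_i}$. Under the reference law, $G_i$ has law $\Ga_{1-e^{-2\delta}}$ and is independent of $x_T$, $\hat\Xi'$ and $\hat\xi^{\mathrm D}|_{[t_i,T]}$. For a smooth compactly supported vector field $u(q,y,t)$, put $u_i=u(q_{t_i},y_{t_i},t_i)$ and
\[
\Psi=\sum_{i=1}^N\Big[u_i\cdot G_i-\tfrac12(1-e^{-2\delta})|u_i|^2\Big].
\]
Conditioning successively on the data after $t_1,t_2,\dots$ shows that $e^\Psi$ has reference expectation one given $(x_T,\hat\xi^{\mathrm D}_T)$. Use the Donsker--Varadhan inequality with $\Psi$ plus a bounded function of $(q_T,y_T)$, and optimize that function. This gives
\[
\EP\ge\E\Psi+\D_1(f_T).
\]
Under the true law, (\ref{y}) gives
\[
G_i=\int_{t_{i-1}}^{t_i}e^{-(s-t_{i-1})}\big[2(q_s-y_s)\,\dd s+\sqrt2\,\dd W_s\big].
\]
It\^o's formula for $u$ then yields
\[
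\lim_{N\to\infty}\E\Psi=\int_0^T\!\!\int\big[2u\cdot(q-y)+2\,\partial_y\cdot u-|u|^2\big]\dd f_t\,\dd t .
\]
The first two terms are the pairing of $2u$ with $j$. By the Riesz theorem, the supremum over $u$ is the first term of (\ref{action}). Hence $\EP\ge\mathcal A$, and $\Es\ge\mathcal A^\star_T$.

\textbf{Third step: smoothing a plan.} Now let $\Gamma=\Gamma_{1,1}$. It suffices to prove $\Es(\mu,\pi_q)\le\mathcal A$ for every plan of finite action. The triple $(\mu^\varepsilon,f^\varepsilon_t,\pi^\varepsilon)$ satisfies (\ref{plan}), because (\ref{plan}) is linear and translation invariant and $B$ is centred. Shifting $q$ by $b$ adds $b$ to $v$. By convexity and lemma~\ref{lem:smooth}, smoothing increases the action by at most $O(\varepsilon^2)$. So we may work with the smoothed triple, and we drop the superscript.

Let $\kappa_t=f_t/\rho_t$ and $b_t(y)=\int(q-y)\kappa_t(q|y)\,\dd q$. By lemma~\ref{lem:smooth}, $b$ is bounded, continuous, and uniformly Lipschitz in $y$. The Fokker--Planck equation (\ref{plan}) therefore has a unique probability solution, and $\rho_t$ is the law of the diffusion $\dd y=b_t(y)\,\dd t+\sqrt2\,\dd W$ started from $\rho_0$.

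\textbf{Fourth step: following the plan by feedback.} Use proposition~\ref{prop:feedback} with $t_i=i\delta$ and $q_{-1}\sim\mu$. Take $\kappa_i=\tilde\kappa_{i+1}=\kappa_{t_i}$ for $i<N$, take $\kappa_N=\pi/\rho_T$, and let $\tilde\kappa_0$ be the second density in (\ref{kernels}). Since $\xi^*=\xi$, the chain (\ref{chain}) reads
\[
y_{i+1}=y_i+(1-e^{-\delta})(q_i-y_i)+\sqrt{1-e^{-2\delta}}\;Z_i,\qquad y_0\sim\rho_0,
\]
with standard Gaussians $Z_i$ independent of the past. Given $y_i$, the increment has mean $\delta b_{t_i}(y_i)+O(\delta^2)$, covariance $2\delta\mathsf 1_d+O(\delta^2)$ and $k$-th moments $O(\delta^{k/2})$, uniformly in $y_i$. Hence, as $N\to\infty$, the chain converges in law to the above diffusion \cite[chapter 11]{SV}, with bounded moments of every order.

Put $\psi_t=\ln[\kappa_t(q|y)/\Ga_1(y-q)]$ and $\mathfrak L=(q-y)\cdot\partial_y+\Delta_y$. We have $\partial_y\psi_t=O(1+|q-y|)$, and the higher $y$-derivatives are bounded. By Taylor's formula, the terms of (\ref{feedback}) which involve the $\kappa_{t_i}$ satisfy
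\[
\sum_{i<N}\E\big[\psi_{t_i}(q_i,y_i)-\psi_{t_i}(q_i,y_{i+1})\big]\to-\int_0^T\!\!\int\mathfrak L\psi_t\,\dd f_t\,\dd t=-\int_0^T\!\!\int v_t\cdot\partial_y\psi_t\,\dd f_t\,\dd t .
\]
Now $\partial_y\psi_t=-v_t-\partial_y\ln\rho_t$. By (\ref{plan}), the limit equals
\[
\int_0^T\!\!\int|v_t|^2\,\dd f_t\,\dd t+S(\rho_0)-S(\rho_T).
\]
The bounds of lemma~\ref{lem:smooth} justify the integrations by parts. As in (\ref{ends}), the terms containing $q_{-1}$ sum to $-S(\rho_0)$. Since $\law(q_N,y_N)\to\pi$, the terms containing $q_N$ have upper limit at most $S(\rho_T)+\D_1(\pi)$. The total is $\mathcal A$, and the lower semicontinuity of $\Es$ concludes the proof.
\end{proof}

\subsection{Gaussian end laws}

\begin{proposition}
Let $d=1$, $\Gamma=\Gamma_{1,1}$, $\mo=\Ga_{a^2}$ and $\mf=\Ga_{b^2}$ with $a,b>0$. Put $s_0=\sqrt{1+a^2}$. Then
\begin{equation}\label{gauss}
\Es=\min_{s>0,\ |r|<1}\Big\{\frac{(s-s_0)^2}{T}+\frac{s^2+b^2-2rsb-1-\ln[s^2(1-r^2)]}{2}\Big\}.
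\end{equation}
\end{proposition}

\begin{proof}
Consider a plan whose end laws have second moments $a^2$ and $b^2$. Define $s$ and $r$ by $\E_\pi y^2=s^2$ and $\E_\pi qy=rsb$. By the Benamou--Brenier inequality \cite{Vil}, the first term of (\ref{action}) is at least $\Wa(\rho_0,\rho_T)^2/T\ge(s-s_0)^2/T$. The Gaussian bound on $S(y|q)$ shows that $\D_1(\pi)$ is at least the second term of (\ref{gauss}). The minimum is continuous in $(a,b)$, so it bounds $\mathcal A_T^\star$ from below.

Conversely, let $(s,r)$ be a minimizer; then $r\ge0$. Take for $\pi$ the centred Gaussian law with these moments. Put $k=(s-s_0)/T$ and $s_t=s_0+kt$. We claim that $\lambda_t:=1+k/s_t-1/s_t^2$ is positive. If $k\ge0$, this follows from $s_t>1$. If $k<0$, stationarity in $s$ reads $s^2-1=rsb-2ks$, so that $s^2\lambda_T=rsb-ks>0$. Moreover $s_t\lambda_t$ increases with $s_t\ge s$, which proves the claim. We can therefore define the Gaussian densities
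\[
f_t\propto\exp\Big[-\frac{q^2}{2\lambda_t}+qy-\Big(1+\frac k{s_t}\Big)\frac{y^2}{2}\Big].
\]
They have $\rho_t=\Ga_{s_t^2}$ and $v_t=ky/s_t$. They form a plan whose action is (\ref{gauss}).
\end{proof}

The choice $s=s_0$, $r=b$ shows that $\Es=O(a^4+b^4)$ for narrow laws, whereas $\Wa^2=(a-b)^2$. Hence the Drude bath admits no bound $\EP\ge C\,\Wa^2$ with $C>0$.

\section{Markovian and low temperature asymptotics}\label{sec:asym}

\subsection{Short memory}

\begin{corollary}
If $\Gamma-\Gamma_{\gamma,\theta}$ is positive semi-definite, then for all $T>0$
\begin{equation}\label{short}
\Es(\mo,\mf)\ge\frac{\gamma}{T+2\theta}\Big(\Wa(\mo,\mf)-2\sqrt{d\theta/\gamma}\Big)_+^2 .
\end{equation}
\end{corollary}

\begin{proof}
Let $\mathcal A_1$ and $\mathcal A_2$ be the two terms of (\ref{action}). Pass from $\mu$ to $\pi_q$ through $\rho_0$ and $\rho_T$. The Benamou--Brenier inequality, (\ref{tal}) and the Cauchy--Schwarz inequality give
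\[
\Wa(\mu,\pi_q)\le2\sqrt{d\sigma}+\sqrt{T\mathcal A_1/\gamma}+\sqrt{2\sigma\mathcal A_2}\le2\sqrt{d\sigma}+\sqrt{(T+2\theta)\mathcal A/\gamma} .
\]
Now apply theorem~\ref{thm:drude}.
\end{proof}

For the Drude bath, (\ref{short}) differs from the upper bound in (\ref{main}) only by a thermal length which does not depend on $T$. Both tend to (\ref{markov}) as $\theta\downarrow0$. The kernel $2\gamma\delta$ dominates $\Gamma_{\gamma,\theta}$ for every $\theta$, so (\ref{short}) also contains the lower bound of \cite{MG}.

\subsection{Low temperature}\label{sec:low}

We restore $\beta$, which amounts to replacing $c$ by $c/\beta$ in theorem~\ref{thm:general}. For every kernel, that theorem gives
\[
\lim_{\beta\to\infty}\beta^{-1}\Es(\mo,\mf)=\frac{\Wa(\mo,\mf)^2}{2\,c(T)} .
\]
Under a condition which holds for the Ohmic and Drude kernels, this limit is reached by a particle of fixed mass in a potential.

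\begin{proposition}\label{prop:pot}
Suppose that the infimum (\ref{cap}) is unchanged when restricted to $\nu\ge0$, and that $\mo$ has finite entropy. For all $m,\varepsilon>0$ there is a potential $U$ with the following property. Let $n=d$ and $H=|p|^2/(2m)+U(q,t)$, and start from $\mo$ with independent Maxwellian momenta. Then, for all large $\beta$,
\[
\Wa(\law q_T,\mf)\le\varepsilon,\qquad\frac{\EP}{\beta}\le\frac{\Wa(\mo,\mf)^2}{2\,c(T)}+\varepsilon .
\]
\end{proposition}

\begin{proof}
Approximate $\mf$ by a compactly supported law. By Brenier's theorem \cite{Vil}, the optimal map from $\mo$ to this law is the gradient of a Lipschitz convex function. Mollify the function and add a small multiple of $|q|^2$. We obtain a smooth $\psi$ whose Hessian is bounded and uniformly positive, such that $\partial\psi(q_0)$ has law as close to $\mf$ as we wish. The displacement $a=\partial\psi(q_0)-q_0$ then has $\E|a|^2$ close to $\Wa(\mo,\mf)^2$.

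Take a nearly optimal $\nu\ge0$ and put $\tau_t=\int_0^t\nu\in[0,1]$. The maps $X_t=(1-\tau_t)\,\mathrm{id}+\tau_t\,\partial\psi$ are uniformly bi-Lipschitz diffeomorphisms. The field $u_t=(\partial\psi-\mathrm{id})\circ X_t^{-1}$ has the bounded symmetric Jacobian $(\partial^2\psi-1)(1-\tau_t+\tau_t\partial^2\psi)^{-1}$, so it is a gradient. Define $U$ by $U(0,t)=0$ and
\[
-\partial_qU=\Big[m\dot\nu_t+\int_0^tM(t-s)\,\dot\nu_s\,\dd s\Big]u_t .
\]
This Hamiltonian is admissible. Without noise and with $p_0=0$, the solution is $q_t=q_0+\tau_ta$ and the heat is $\frac12|a|^2\|\nu\|_\Gamma^2$. The noise and $p_0$ are of order $\beta^{-1/2}$. By Gronwall's lemma and (\ref{apriori}), $q_T$ converges in $L^2$ and $\E Q$ converges to these noiseless values. Finally, $S(x_T)$ is bounded from above, while $S(x_0)=-\frac d2\ln\beta+O(1)$.
\end{proof}

\section{Discussion}

The finite-time correction to the second law can be traced to the conservation law (\ref{cons}). A displacement of the system must be imprinted on one Gaussian coordinate of the bath, and the capacity is the variance of that coordinate. The decay as $1/T$, the divergence at short times and the exact Wasserstein form of (\ref{markov}) can each fail in the presence of memory. When the capacity is infinite there is no such coordinate, and the position marginals impose no cost.

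The results have three limitations. First, we prescribe only position marginals. Our lower bounds hold a fortiori when the whole phase space state is prescribed, but we do not determine the minimum in that case. Second, the matching protocols, except those of proposition~\ref{prop:pot}, use internal degrees of freedom, and we do not claim that the infimum is attained. Third, for a general kernel at finite temperature and duration, we locate $\Es$ only within the interval (\ref{main}). An exact formula would presumably have to account for what the system can infer about bath variables that it cannot read at once.

\appendix

\section{Impulsive protocols}\label{ap:imp}

Let $\Gamma$ be continuous. An \emph{impulsive protocol} consists of an admissible initial density, times $0<s_1<\dots<s_m<T$, and Borel maps $\Theta_j$ of $\R^{2n}$. At time $s_j$ the state jumps from $x$ to $\Theta_j(x)$, and we call $\Delta_j$ the jump of $q$. We require $\Theta_j$ to be injective and volume preserving on a Borel set which contains the state almost surely. Between jumps only $p$ moves:
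\[
\dot p=-F_t,\qquad F_t=\xi_t+\sum_{s_j<t}\Gamma(t-s_j)\Delta_j .
\]
The heat is $Q=\sum_j\xi_{s_j}\cdot\Delta_j+\frac12\sum_{i,j}\Gamma(s_i-s_j)\,\Delta_i\cdot\Delta_j$. Put $V(x)=|q|^2+\ln(1+|x|)$.

\begin{lemma}\label{lem:imp}
If $V$ has finite expectation after every jump, then
\begin{equation}\label{imp}
\Es(\law q_0,\law q_T)\le\E Q+S(x_T)-S(x_0).
\end{equation}
\end{lemma}

The third step of the proof goes back to Katok \cite{Kat}; see also \cite{KPS}.

\begin{proof}
\textbf{First step: limits.} Consider a sequence of impulsive protocols with the same times, initial state and noise. Suppose that the states after each jump converge in probability, with $V$ uniformly integrable. Then the $\Delta_j$ converge in $L^2$, so $\E Q$ converges and $\law q_T$ converges for $\Wa$. As $S$ is upper and $\Es$ is lower semicontinuous, (\ref{imp}) passes to the limit.

\textbf{Second step: Hamiltonian jumps.} Suppose that each $\Theta_j$ is the time-one map of a Hamiltonian $H_j\in C_c^\infty(\R^{2n}\times(0,1))$. We call such maps Hamiltonian. Use the admissible control $H=\sum_j\delta^{-1}H_j(x,(t-s_j)/\delta)$. In each window $|\dot q|\le C/\delta$. Hence $|F_t|\le|\xi_t|+C$, and the integral of $|F|$ over the windows tends to zero in $L^2$. By Gronwall's lemma in rescaled time and the continuity of $\Gamma$, the states after the windows converge in $L^2$ to those of the impulsive protocol. Since $\xi$ is mean-square continuous, $\E Q$ converges too. This proves (\ref{imp}) in this case.

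\textbf{Third step: approximation in a box.} We claim that every volume preserving bijection of a box is a limit in measure of Hamiltonian maps supported in the box. By Halmos's theorem \cite{Hal}, it is a limit in measure of permutations of arbitrarily small dyadic sub-boxes. Each permutation is a product of transpositions of adjacent sub-boxes. It thus suffices to exchange two adjacent sub-boxes, up to a small volume, by a Hamiltonian map supported in their union.

This union is $D\times D'$, where $D$ is a rectangle in a plane of conjugate coordinates and the common face cuts $D$ in half. Fill most of $D$ with homothetic smooth convex curves, symmetric about its centre. Let $h$ be a smooth function of the enclosed area, constant near the centre, zero near the boundary, and with slope $1/2$ on most of the range. Most orbits of $h$ have period two, so its time-one map is the central reflection outside a small area. The Hamiltonian $h\chi$, with $\chi\in C^\infty_c(D')$ equal to one on most of $D'$, performs the exchange.

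\textbf{Fourth step: induction.} We prove by induction on $j$ that (\ref{imp}) holds, for every horizon, whenever the $\Theta_i$ with $i>j$ are Hamiltonian. The case $j=0$ is the second step. Assume the case $j-1$, and apply it to the protocol stopped at $s_j$. Since $\mathcal E^\star\ge0$, the state just before the $j$-th jump has entropy larger than $-\infty$. So it has a density.

Let $\mathcal C_R=[-R,R]^d\times[-e^{R^2},e^{R^2}]^{2n-d}$, the first factor referring to $q$. Define $\Theta_j^R$ as the identity outside $\mathcal C_R$, and as $\Theta_j$ at those points of $\mathcal C_R$, in the set where $\Theta_j$ is injective and volume preserving, whose image lies in $\mathcal C_R$. The remaining source and target subsets of $\mathcal C_R$ have equal volume. So we can complete $\Theta_j^R$ to a volume preserving bijection of $\mathcal C_R$, modulo null sets.

We have $V\le CR^2$ inside $\mathcal C_R$ and $V\ge R^2$ outside. Hence $V\circ\Theta_j^R\le C(V+V\circ\Theta_j)$ at the state, almost surely, and $\Theta_j^R\to\Theta_j$ there. The later jumps are continuous maps with bounded displacement. The first step therefore applies as $R\to\infty$. At fixed $R$, it also applies to the Hamiltonian approximations of $\Theta^R_j$ from the third step, because the state has a density. For these approximations, (\ref{imp}) is the case $j-1$.
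\end{proof}

\section{Proof of proposition \ref{prop:feedback}}\label{ap:feedback}

\textbf{Windows.} Near each $t_i$, place three consecutive disjoint translates of $\nu_\eta$ inside $(0,T)$, shrinking to $t_i$ as $\eta\downarrow0$. Approximate the first and the third by step functions $\lambda_i^-$ and $\lambda_i^+$. Approximate the second by a finite combination $\lambda_i$ of point masses with total mass one. As $\Gamma$ is continuous, we can arrange that
\begin{equation}\label{windows}
\xi(\lambda_i^-),\ \xi(\lambda_i),\ \xi(\lambda_i^+)\to\xi^*_{t_i}\quad\text{in }L^2 .
\end{equation}

\textbf{Registers.} We use internal coordinates $r,u_0,\dots,u_N\in\R^d$ and $w\in\R$. Initially all coordinates are independent. The position is $q_{-1}$, $r=r_{\mathrm{in}}$ has law $\Ga_\varepsilon$, and each $u_i$ is uniform on $(0,1)^d$. The components of $p$, and $\ln w$, are centred Gaussians of variance $R^2$. The other coordinates are standard Gaussians and never change.

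\textbf{Reading the force.} Let $l\ne0$. Apply the volume preserving involution $(p,r)\mapsto(r/l,\,lp)$ at both ends of an interval $I$ containing no other jump. This leaves $p$ unchanged and replaces $r$ by $r-l\int_IF\,\dd t$. Repeating it, we can add to $r$ the quantity $F(\lambda)=\int\lambda F\,\dd t$ for any step function $\lambda$.

\textbf{One feedback step.} Let $\mathcal R_i(\cdot|y):\R^d\to(0,1)^d$ be the Rosenblatt map of $\kappa_i(\cdot|y)$, whose components are the successive conditional distribution functions. It is a bijection, Borel jointly with $y$, which carries $\kappa_i(q|y)\,\dd q$ to Lebesgue measure. Define $\tilde{\mathcal R}_i$ from $\tilde\kappa_i$ in the same way. Near $t_i$ we perform the following operations, composing those which occur at the same time.
\begin{enumerate}
\item[(a)] Add $q-\sigma F(\lambda_i^-)$ to $r$. Call the result $r_i$.
\item[(b)] Replace $u_i$ by $\Delta=\mathcal R_i^{-1}(u_i|r)-q$, and multiply $w$ by $\kappa_i(q+\Delta|r)$.
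\item[(c)] At each atom of $\lambda_i$, add to $q$ the mass of the atom times $\Delta$.
\item[(d)] Divide $w$ by $\tilde\kappa_i(q-\Delta|r)$, and replace $\Delta$ by $\tilde{\mathcal R}_i(q-\Delta|r)$.
\item[(e)] Subtract $q-\sigma F(\lambda_i^+)$ from $r$.
\end{enumerate}
All the jumps are injective and volume preserving. In (b) and (d), the dilation of $w$ compensates the change of volume in the register $u_i$. The step moves the position from $q_{i-1}$ to a point $q_i$ drawn from $\kappa_i(\cdot|r_i)$. Over the whole protocol, $\ln w$ increases by
\[
\Lambda=\sum_i\big[\ln\kappa_i(q_i|r_i)-\ln\tilde\kappa_i(q_{i-1}|r_i)\big].
\]

\textbf{Convergence.} The readings are
\[
F(\lambda_i^\pm)=\xi(\lambda_i^\pm)+\sum_j\langle\lambda_i^\pm,\lambda_j\rangle_\Gamma\,(q_j-q_{j-1}),
\]
where the sum runs over $j<i$ for the minus sign and over $j\le i$ for the plus sign. By (\ref{windows}), the coefficients tend to $\Gamma^*(t_i-t_j)$. Regularity and induction on $i$ show that all moments of $q_i$, $r_i$ and $\Lambda$ are bounded, uniformly for small $\eta$ and $\varepsilon$. In particular lemma~\ref{lem:imp} applies.

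Since $\sigma\Gamma^*(0)=1$, the quantity added in (a) and the one subtracted in (e) both differ by $o(1)$ in $L^2$ from the expression for $y_i$ in (\ref{chain}). As $\eta\downarrow0$, we therefore have $r_i=r_{\mathrm{in}}+y_i+o(1)$, and the final value of $r$ tends to $r_{\mathrm{in}}$.

Given $q_{-1}$, the noise and $r_{\mathrm{in}}/\sqrt\varepsilon$, the positions $q_0,\dots,q_N$ have density $\prod_i\kappa_i(q_i|r_i)$. By continuity and Scheff\'e's lemma, the joint law converges in total variation to that of the chain (\ref{chain}), as $\eta\downarrow0$ and then $\varepsilon\downarrow0$. With the moment bounds, it follows that $\law q_N$ and $\E\Lambda$ converge to their values for the chain. Likewise, by (\ref{windows}),
\[
\E Q\to\sum_i\E\Big[\frac{q_{i-1}-y_i}{\sigma}\cdot(q_i-q_{i-1})+\frac{|q_i-q_{i-1}|^2}{2\sigma}\Big]=\sum_i\E\ln\frac{\Ga_\sigma(y_i-q_{i-1})}{\Ga_\sigma(y_i-q_i)} .
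\]

\textbf{Entropy balance.} The initial entropy is the sum of the entropies of the registers, of $q$, of $p$ and of the idle coordinates. The final entropy is at most the corresponding sum. We compare the terms.
\begin{itemize}
\item Each $u_i$ ends in the unit cube, so its entropy does not increase.
\item The increments of $p$ and $\ln w$ are square integrable and do not depend on the initial values of $p$ and $w$. By the Gaussian bound, their entropies increase by at most $O(R^{-2})$. As $S(w)=S(\ln w)+\E\ln w$, the entropy of $w$ increases by at most $\E\Lambda+O(R^{-2})$.
\item By the Gaussian bound again, the entropy of $r$ increases by at most $o(1)$ as $\eta\downarrow0$ at fixed $\varepsilon$.
\end{itemize}
Insert these estimates in (\ref{imp}). Let $R\to\infty$, then $\eta\downarrow0$, then $\varepsilon\downarrow0$. The upper semicontinuity of $S(q_N)$ and the lower semicontinuity of $\Es$ give (\ref{feedback}).\qed

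\end{document}
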